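\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\E}{\mathbb E}

\title{Sharp Learning Rate Limits for the DeepWalk Embedding\\ from a Standard Gaussian Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on the DeepWalk objective is known to recover the communities of a Stochastic Block Model (SBM) when it starts so close to the origin that its updates are almost linear. We ask how far this guarantee extends when the coordinates start as independent $\mathcal N(0,\sigma^2)$ variables, for any fixed $\sigma$. We show that one-dimensional embeddings still recover the communities, but that the largest stable learning rate is $n^{1/(1+\sigma^4)+o(1)}$, where $n$ is the number of vertices. Consequently, stable training at a constant rate needs $n^{\sigma^4/(1+\sigma^4)-o(1)}$ iterations, and this bound is tight. For $\sigma\le1$, the same exponent is a sharp threshold between success and failure of the early-stopped algorithm. With a warm-up schedule, $n^{o(1)}$ iterations suffice.
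\end{abstract}

\section{Introduction}

DeepWalk \citep{perozzi} and node2vec \citep{grover} embed a graph by fitting a softmax model to the pairs of vertices that occur together on random walks. Much of their theory concerns a related matrix factorization \citep{qiu,zhang,barot} or the global minimizers of the objective \citep{hb23,davison}. These results do not describe the training process.

\citet{hb24} gave the first analysis of gradient descent on this objective for the symmetric SBM. They start a one-dimensional embedding on a sphere of radius $n^{-2/3}$ and stop when its norm reaches $n^{-1/2}$. The softmax is nearly uniform in this range, so the update resembles power iteration, as in other small-initialization analyses \citep{stoger}. They prove that almost all vertices are classified correctly when the degrees are polynomially larger than $n^{1/3}$. They leave open the trade-off between the initialization radius, the learning rate and the model parameters. Later work treats negative sampling and graphs with a spectral gap, again from a start of small norm \citep{traj}, or replaces the objective by its Taylor expansion at the origin \citep{karkada}.

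A vector of independent Gaussians has norm of order $\sqrt n$, and its softmax is far from uniform. Our question is: \emph{does recovery survive if the initialization is not scaled down, and at what cost in the learning rate?}

It is known that curvature at initialization restricts the learning rate, and that warm-up relaxes this restriction \citep{gilmer,kalra}. \citet{alimisis} prove an advantage for warm-up under a generalized smoothness condition. Random starts that are not small have been analyzed for phase retrieval \citep{chen}. For DeepWalk, we know of no earlier result that locates the critical learning rate or proves recovery by plain gradient descent from such a start.

\subsection{Our Results}

We use the model and objective of \citet{hb24}, with expected degrees at least $n^\rho$ for any fixed $\rho>0$. The entries of the co-occurrence matrix sum to a constant, so a learning rate of order $n$ corresponds to a step of unit size. Put
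\[ \gamma=\frac{\sigma^4}{1+\sigma^4}. \]

\begin{theorem}[Informal]
Fix $\sigma>0$ and a small $\kappa>0$. Train a one-dimensional embedding from independent $\mathcal N(0,\sigma^2)$ coordinates, with early stopping and a constant rate $\eta\le n/\log n$. The following hold with high probability.
\begin{enumerate}
\item In the first $n^{\gamma-\kappa}$ iterations, either the objective rises by a polynomial factor, or every node embedding stays within $o(1)$ of its initial value.
\item If $\sigma\le1$ and $\eta\ge n^{1-\gamma+\kappa}$, the output does not separate any two communities.
\item If $\eta\le n^{1-\gamma-\kappa}$, the objective stays $O(\log n)$ and the output recovers a $1-o(1)$ fraction of each community. At the largest such rate this takes $O(n^{\gamma+\kappa}\log n)$ iterations.
\end{enumerate}
An increasing schedule of rates achieves the same recovery in $n^{o(1)}$ iterations.
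\end{theorem}

The formal statements are Theorems~\ref{thm:iterations}, \ref{thm:failure} and~\ref{thm:recovery}. For $\sigma=1$, which amounts to deleting the normalization step from the algorithm of \citet{hb24}, both the critical rate and the number of iterations are $n^{1/2+o(1)}$.

The obstruction comes from the largest context coordinate. Its softmax column has total mass about $n^\gamma$, while the average column has mass $1$. The harder task is to show that nothing else goes wrong. The community signal starts at relative size $n^{-1/2}$, below the noise of the graph, and has to survive a nonlinear phase. We show that the nonlinearity acts on the coordinates as a monotone contraction. We then follow the signal through the derivative of the trajectory with respect to its starting point.

The lower bounds have limits. They do not cover $\eta>n/\log n$. For $\sigma>1$ and $n^{1-\gamma}\ll\eta\ll\sqrt n$, we prove that the objective jumps, but we do not exclude a later recovery of the kind observed by \citet{lewkowycz}. Item 2 is proved for stopping thresholds up to a small power of $n$, which includes those used in item 3. We prove failure for every polynomial threshold only when $\eta\ge n^{1-\gamma/2+\kappa}$.

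\section{Background}

\subsection{Basic Notation}

For $z\in\mathbb R^n$, let $\av z=\frac1n\sum_i z_i$. Products and functions of vectors act coordinatewise. Our inner products and norms are \emph{normalized}: $\av{z,z'}=\av{zz'}$, $\norm z_N=\av{|z|^N}^{1/N}$ and $\norm z=\norm z_2$. For a pair $w=(x,y)$, we set $\norm w^2=\norm x^2+\norm y^2$. For matrices, $\norm\cdot$ is the spectral norm, and $J$ is the all-ones matrix. We write $u_+=\max(u,0)$ and
\[ \ell=\log n,\qquad M=\sigma\sqrt{2\ell}+1,\qquad \nu=n^{-\rho/3},\qquad \zeta=\exp(-\ell^{3/4}). \]
Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. We take $n$ large. A superscript $+$ denotes the value after one iteration.

\subsection{The DeepWalk Algorithm}

Let the graph have degrees $d_i$, edge set $E$ and transition matrix $P$. Fix a walk length $L$ and a window size $T<L$. Following \citet{hb24}, we use the co-occurrence matrix in the limit of many walks,
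\[ \mathbf C_{ij}=2\sum_{k=1}^T(L-k)\frac{d_i}{2|E|}(P^k)_{ij}. \]
It is symmetric, and its entries sum to $c_0=2\sum_{k\le T}(L-k)$. The node and context embeddings $x,y\in\mathbb R^n$ are trained by $w^{t+1}=w^t-\eta_t\nabla\cL(w^t)$, with the Euclidean gradient of
\[ \cL(x,y)=-\sum_{i,j}\mathbf C_{ij}\log Q_{ij},\qquad Q_{ij}=\frac{e^{x_iy_j}}{\sum_k e^{x_iy_k}}. \]

\paragraph{Rescaling.}
Let $S=n\mathbf C/c_0$, $\delta=S\one$, $h_t=c_0\eta_t/n$ and $s_t=\sum_{r<t}h_r$. At the current state $(x,y)$, define
\[ \Lambda(u)=\log\av{e^{uy}},\qquad \phi_i(u)=e^{x_iu-\Lambda(x_i)},\qquad G(u)=\av{\delta x\phi(u)}. \]
Then $Q_{ij}=\phi_i(y_j)/n$ and $\cL=c_0(\ell+f)$, where $f=\av{\delta\Lambda(x)}-\av{x,Sy}$. The update is
\begin{equation}\label{eq:update}
x^+=x+h\bigl(Sy-\delta\Lambda'(x)\bigr),\qquad y^+=y+h\bigl(Sx-G(y)\bigr).
\end{equation}
This is gradient descent on $f$ in the normalized inner product. Note that $\Lambda'(x_i)=(Qy)_i$, that $G'(u)=\av{\delta x^2\phi(u)}\ge0$, and that $\av{G(y)}=\av{\delta x}$ and $\norm{G(y)}_1\le\av{\delta|x|}$.

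Adding a constant to $y$ leaves $f$ unchanged, so $\av{y^t}$ does not depend on $t$. In the analysis we subtract this mean and assume $\av y=0$. This affects neither $x^t$ nor the Hessian. Write $Y=\max y-\min y$. Then $\Lambda\ge0$, $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''\le Y^2$. Since $\Lambda''(u)$ is the variance of $y$ under the weights $e^{uy-\Lambda(u)}$, we also have
\begin{equation}\label{eq:tilt}
e^{-Y|x_i|}\le\phi_i(y_j)\le e^{Y|x_i|},\qquad e^{-Y|u|}\norm y^2\le\Lambda''(u)\le e^{Y|u|}\norm y^2.
\end{equation}

\subsection{Stochastic Block Models}

The vertices form $K\ge2$ blocks $V_1,\dots,V_K$ of equal size. Edges appear independently, with probability $p$ inside a block and $q$ between blocks. We fix $K$, the ratio $p/q>1$ and $\rho\in(0,1)$, and assume $q\ge n^{\rho-1}$.

Let $\mu_k$ be the mean of $x$ on $V_k$, and let $\mu$ be the vector equal to $\mu_k$ on each $V_k$. Let $\Pi$ be the projection onto vectors that are constant on blocks and have mean zero. Thus $\Pi x=\mu-\av x$. Put
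\[ \lambda=\frac{p-q}{p+(K-1)q},\qquad \theta=\frac2{c_0}\sum_{k=1}^T(L-k)\lambda^k\in(0,1),\qquad R=S-\frac Jn-\theta\Pi. \]

\section{Analysis}

The analysis has four parts. We first describe the graph, the starting point and the algorithm. Next we prove the lower bounds. We then study the nonlinear phase at rates below the threshold, and finally show that these rates recover the communities.

\subsection{Co-occurrence Structure and Algorithm}\label{sec:setup}

The two lemmas below are standard concentration facts, proved in Appendix~\ref{app:setup}.

\begin{lemma}\label{lem:graph}
With high probability, $\norm{\delta-\one}_\infty\le\nu$, $\norm R\le\nu$, $\norm{R\one_{V_k}}_\infty\le\nu$ for all $k$, and $\max_{ij}S_{ij}=O(n^{-\rho})$.
\end{lemma}

We fix such a graph. Let $Z\sim\mathcal N(0,\sigma^2)$. Call $z\in\mathbb R^n$ \emph{typical} if, for every block $V_k$, interval $I$ and real $u$,
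\begin{enumerate}
\item[(T1)] $\norm z_\infty\le M$;
\item[(T2)] $\bigl|\#\{i\in V_k:z_i\in I\}-\frac nK\Pr[Z\in I]\bigr|\le\ell\sqrt{n\Pr[Z\in I]}+\ell^2$;
\item[(T3)] $\norm{R\one_{\{i\in V_k:\,z_i>u\}}}_\infty\le2\nu$.
\end{enumerate}
Call $w^0$ \emph{good} if it is within $\nu$ of a pair of typical vectors in the maximum norm.

\begin{lemma}\label{lem:start}
A vector of independent copies of $Z$ violates (T1) with probability $o(1)$, and violates (T2) or (T3) with probability at most $n^{-10}$. If $w^0$ is good, centering moves $y^0$ by at most $2\nu$, and each $z\in\{x^0,y^0\}$ has the following properties.
\begin{enumerate}
\item[(a)] $\norm z^2=\sigma^2+O(\nu)$ and $\av{e^{cz^2}}\le C$. Also, $\av{e^{u|z|}}\le n^{o(1)}e^{\sigma^2u^2/2}$ for $0\le u=O(\sqrt\ell)$.
\item[(b)] If $|u|/M$ is bounded by a constant less than $1$, at least a fraction $n^{-o(1)}e^{-u^2/2\sigma^2}$ of the coordinates lie in $[u,u+1]$. For fixed $u$, the fraction is $\Omega(1)$.
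\item[(c)] For any two blocks, there is an involution $\pi$ that exchanges them, fixes all other vertices, and satisfies $\norm{z-z\circ\pi}\le\sqrt\nu$.
\end{enumerate}
\end{lemma}

For a given pair of blocks, we write $\pi$ for the involution of $x^0$ and $\pi'$ for that of $y^0$.

Stability is governed by $\Phi=\av{\phi^*}$, where $\phi_i^*=\max_j\phi_i(y_j)\ge1$. We also use $\Gamma=G(\max y)-G(\min y)$. These satisfy
\begin{equation}\label{eq:Gamma}
\Gamma=\av{\delta|x|\phi^*(1-e^{-Y|x|})},\qquad \norm Q^2\le\Phi\le3+CY\Gamma.
\end{equation}
The identity follows from the definitions. The first inequality holds because $Q$ has row sums $1$ and column sums at most $\Phi$. For the second, use $\phi_i^*\le3$ on the rows with $Y|x_i|\le1$, and the identity on the other rows.

The exponent $\gamma$ comes from a computation similar to that for the random energy model \citep{derrida}.

\begin{proposition}\label{prop:exponent}
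At a good starting point, $\Phi\le n^{\gamma+o(1)}$, and $G'(u)\ge n^{\gamma-o(1)}$ whenever $|u|\ge M-2$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:start}(a,b) and $\sigma^4(1-\gamma)=\gamma$. At least a fraction $n^{-\gamma^2-o(1)}$ of the $y_j$ lie above $\gamma M$, and the same holds below $-\gamma M$. Hence $\phi_i^*\le n^{\gamma^2+o(1)}e^{(1-\gamma)M|x_i|}$. Averaging gives $\Phi\le n^{\gamma^2+\gamma(1-\gamma)+o(1)}$.

For the second claim, take $u\ge M-2$; the other sign is symmetric. Let $u_*=\sigma^2(1-\gamma)M\le M/2$. At least a fraction $n^{-\gamma(1-\gamma)-o(1)}$ of the $x_i$ lie in $[u_*,u_*+1]$. Each of them has
\[ \phi_i(u)\ge n^{-o(1)}\exp(u_*M-\sigma^2u_*^2/2)=n^{2\gamma-\gamma^2-o(1)}. \]
These rows contribute at least $n^{\gamma-o(1)}$ to $G'(u)$.
\end{proof}

Algorithm~\ref{alg} differs from that of \citet{hb24} in the scale of the start and in the stopping rule. They stop once the norm is $\Delta$ times its initial value. From a large start the norm first falls, so we compare with its smallest value so far. Our lower bounds hold for both rules.

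\begin{algorithm}[h]
\caption{DeepWalk Gradient Descent from a Gaussian Start}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} matrix $\mathbf C$; scale $\sigma$; rates $\eta_0,\eta_1,\dots$; threshold $\Delta>1$.
\STATE Draw the $2n$ coordinates of $w^0$ independently from $\mathcal N(0,\sigma^2)$, and set $t=0$.
\REPEAT
\STATE $w^{t+1}\leftarrow w^t-\eta_t\nabla\cL(w^t)$; \quad $t\leftarrow t+1$
\UNTIL{$\norm{w^t}\ge\Delta\min_{r\le t}\norm{w^r}$}
\STATE {\bfseries Return:} $t_f=t$ and $w^{t_f}$.
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bounds}

In this subsection the rate is a constant $\eta\le n/\ell$, so $h=O(1/\ell)$. We say that $y$ has \emph{two spikes} if its largest and smallest entries each differ from every other entry by at least $n^{-o(1)}Y$, and $\norm{Sy}_\infty\le n^{-c}Y$ for some $c>0$. Above the threshold, one step produces two spikes.

\begin{lemma}\label{lem:first}
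Suppose $g:=hn^\gamma\ge n^c$. With high probability, $\norm{x^1-x^0}_\infty=O(\ell^{-1/2})$, $\norm{y^1}_1=O(1)$, $Y_1=gn^{o(1)}$, and $y^1$ has two spikes.
\end{lemma}

\begin{proof}
The first two claims follow from (\ref{eq:update}), which also gives $y_j^1=-hG(y_j^0)+O(\sqrt\ell)$. Proposition~\ref{prop:exponent} then yields $Y_1\le gn^{o(1)}$.

With high probability, the two largest entries of $y^0$ exceed $M-2$ and differ by at least $1/\ell$, since the top spacing of a Gaussian sample has order $\ell^{-1/2}$. The function $G$ is increasing and has slope at least $n^{\gamma-o(1)}$ between these entries. So the smallest entry of $y^1$ is isolated by a gap of $gn^{-o(1)}$. The largest entry is isolated in the same way.

It remains to bound $Sy^1$. The function $u\mapsto\log\av{\delta|x|\phi(u)}$ is convex. It is at most $C$ at zero, and at most $(\gamma+o(1))\ell$ at the extreme entries of $y^0$. Hence $|G(y_j^0)|\le n^{(1-\rho/4)\gamma+o(1)}$ unless $|y_j^0|>(1-\rho/4)M$. By (T2), there are at most $n^{\rho/2}$ exceptional indices. Each has weight $O(n^{-\rho})$ in a row of $S$. Thus $\norm{Sy^1}_\infty\le n^{-c'}g$ for some $c'>0$.
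\end{proof}

\begin{theorem}[Iteration lower bound]\label{thm:iterations}
Fix $\sigma>0$ and $0<\kappa<\gamma$, and let $0<\eta\le n/\log n$. With high probability, one of the following holds:
\begin{enumerate}
\item[(i)] $\cL(w^t)\ge n^{\kappa/4}$ for some $t\le n^{\gamma-\kappa}$;
\item[(ii)] $\norm{x^t-x^0}_\infty\le n^{-\kappa/4}$ for all $t\le n^{\gamma-\kappa}$.
\end{enumerate}
If $\eta\ge n^{1-\gamma+\kappa/3}$, then (i) holds at $t=1$. In comparison, $\cL(w^0)=O(\log n)$.
\end{theorem}

\begin{proof}
The last claim follows from $|f|\le C\norm x_\infty\norm y_\infty$. Suppose that $\norm{x-x^0}_\infty\le1/2$ and $\norm y_1=O(1)$. A constant fraction of the $x_i$ lie above $1/2$, and a constant fraction lie below $-1/2$. We have $\Lambda(x_i)\ge\max_jx_iy_j-\ell$ and $\av{x,Sy}=O(\sqrt\ell)$. Therefore
\begin{equation}\label{eq:loss}
f\ge cY-C\ell.
\end{equation}
If $\eta\ge n^{1-\gamma+\kappa/3}$, Lemma~\ref{lem:first} and (\ref{eq:loss}) give (i) at $t=1$.

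Otherwise $ht=O(n^{-2\kappa/3})$ for $t\le n^{\gamma-\kappa}$. Assume that (i) fails. As long as $\norm{x-x^0}_\infty\le1/2$, each step raises $\norm y_1$ by $O(h)$. So (\ref{eq:loss}) applies and gives $Y=O(n^{\kappa/4})$. Each step moves $x_i$ by $O(hY)$. By induction, the total movement is $O(n^{-5\kappa/12})$, which proves (ii).
\end{proof}

We next show that the instability ruins the output. Call $x$ \emph{uninformative} if it is within distance $o(\norm x)$ of the span of $x^0$, $\one_{\{x^0>0\}}$ and $\one_{\{x^0<0\}}$. This span is independent of the graph. By (T2), the Gram matrix of the three vectors has a nonsingular limit, and their images under $\Pi$ have norm $o(1)$. An uninformative embedding therefore satisfies
\[ |\mu_k-\mu_{k'}|=o(\norm x)\qquad\text{for all }k,k'. \]

\begin{theorem}[Failure above the threshold]\label{thm:failure}
Fix $\sigma,\kappa>0$, and let $\eta\le n/\log n$. With high probability, Algorithm~\ref{alg} stops after $O(1)$ iterations and returns an uninformative $x$ in each of these cases:
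\begin{enumerate}
\item[(a)] $\eta\ge n^{\max(1-\gamma,\,1/2)+\kappa}$ and $\Delta\le n^{\kappa/2}$;
\item[(b)] $\eta\ge n^{1-\gamma/2+\kappa}$ and $\Delta\le n^N$, for any fixed $N$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
For $\sigma\le1$ we have $1-\gamma\ge1/2$, so (a) matches Theorem~\ref{thm:recovery}. Part (b) shows that a rate as large as $n/\log n$ fails for every fixed $\sigma>0$, however small.

\begin{proof}
Call $i$ \emph{regular} if $|x_i^0|\ge\ell^{-1/4}$. All but $o(n)$ vertices are regular. If $y$ has two spikes and its maximum is at $j$, then
\begin{equation}\label{eq:saturate}
1-Q_{ij}\le\min\{1,\ n\exp(-x_in^{-o(1)}Y)\}\qquad\text{for }x_i>0.
\end{equation}
The symmetric bound holds for $x_i<0$ at the minimum of $y$.

(a) Apply Lemma~\ref{lem:first}. The vector $x^1$ is uninformative. By (\ref{eq:update}) and (\ref{eq:saturate}), the second iterate of $x$ equals
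\[ x^0-h(\max y^1)\one_{\{x^0>0\}}-h(\min y^1)\one_{\{x^0<0\}} \]
up to an error of norm $o(1+hY_1)$. The displayed vector has norm $\Omega(1+hY_1)$ by the nonsingularity of the Gram matrix. So this iterate is also uninformative.

Let $j$ maximize $y^1$. By (\ref{eq:saturate}), $G(y_j^1)=\sum_i\delta_ix_i^1Q_{ij}\ge cn$. Since $Y_1=o(hn)$, the second step sends $y_j$ below $-chn/2$. The norm is then $\Omega(h\sqrt n)=\Omega(n^\kappa)$, so $t_f\le2$.

(b) Let $X_t=\norm{x^t}_\infty$. We claim that for each fixed $t\ge1$, the vector $y^t$ has two spikes, every regular $x_i^t$ has the sign of $(-1)^{t-1}x_i^0$ and magnitude at least $n^{-o(1)}X_t$, and
\begin{equation}\label{eq:ratio}
X_t\ge1,\qquad n^c/h\le Y_t/X_t\le n^{1-c}h
\end{equation}
for some $c=c(t)\in(0,1)$. Lemma~\ref{lem:first} gives the case $t=1$, because $h^2n^\gamma=\Omega(n^{2\kappa})$.

Assume the claim at time $t$. By (\ref{eq:saturate}) and (\ref{eq:ratio}), a regular positive $x_i$ is sent to $-(1+o(1))h\max y$, and a regular negative one to $-(1+o(1))h\min y$. All coordinates of $x^+$ are $O(hY)$. Hence $x^+$ is uninformative, has the claimed signs and magnitudes, and satisfies $X^+=\Theta(hY)$.

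For every row, regular or not, (\ref{eq:saturate}) shows that $|x_i|$ times the softmax mass outside the relevant extreme entry is at most $n^{o(1)}/Y$. So the two extreme entries of $y$ are sent to $-nh\av{\delta x_+}$ and $nh\av{\delta(-x)_+}$, and all other entries to zero, up to errors
\[ O\bigl(Y+hX+n^{1+o(1)}h/Y\bigr)\le n^{1-c+o(1)}hX. \]
Together with $S_{ij}=O(n^{-\rho})$, this shows that $y^+$ has two spikes and $Y^+=n^{1+o(1)}hX$. Thus $Y^+/X^+=n^{1+o(1)}X/Y$, and (\ref{eq:ratio}) persists. This proves the claim.

Finally, $X_{t+2}=n^{1+o(1)}h^2X_t\ge n^{1-\gamma}X_t$. The norm exceeds $n^N\norm{w^0}$ after $O(1)$ steps, and every iterate up to that time is uninformative.
\end{proof}

\subsection{Contraction of the Gradient Update}\label{sec:contraction}

We now turn to the matching upper bound. Fix $\kappa>0$. A deterministic sequence of positive rates with divergent sum is \emph{admissible} if
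\begin{equation}\label{eq:admissible}
\eta_t\le\max\Bigl\{n^{1-\gamma-\kappa},\ \zeta^2\min\bigl(n,\textstyle\sum_{r<t}\eta_r\bigr)\Bigr\}\qquad\text{for all }t.
\end{equation}
In particular, $h_t=O(\zeta^2)$. Throughout this subsection, the rates are admissible and $w^0$ is good. The estimates are deterministic and uniform over good starts. We measure the community signal by
\[ m_t=\norm{\Pi x^t}_\infty+\norm{\Pi y^t}_\infty,\qquad \Sigma_t=\sum_{r<t}h_rm_r. \]

\begin{lemma}\label{lem:contract}
Suppose $s_t\le\ell^2$ and $\Sigma_t\le1/4$. Then $\norm{w^t}_\infty=O(\sqrt\ell)$ and $h_t\Phi_t\le\zeta^2e^{O(\sqrt\ell)}$. Step $t$ has the coordinatewise form
\begin{equation}\label{eq:reduced}
\begin{aligned}
x^+&=x-h\Lambda'(x)+h\theta\Pi y+O(h\sqrt\nu),\\
y^+&=y-hG(y)+h\av x+h\theta\Pi x+O(h\sqrt\nu).
\end{aligned}
\end{equation}
The maps $u-h\Lambda'(u)$ on $\mathbb R$ and $u-hG(u)$ on $[\min y-1,\max y+1]$ are nondecreasing and $1$-Lipschitz. Consequently,
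\begin{equation}\label{eq:Y}
Y^+\le Y-h\Gamma+2hm+O(h\sqrt\nu).
\end{equation}
Moreover, for $r\le t$, $z\in\{x,y\}$ and $\epsilon=\Sigma_t-\Sigma_r+O(\ell^2\sqrt\nu)$,
\begin{equation}\label{eq:dominate}
(\pm x_i^t)_+\le(\pm x_i^r)_++\epsilon,\qquad (z_i^t-z_j^t)_+\le(z_i^r-z_j^r)_++2\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $t$. Applying (\ref{eq:reduced}) at the earlier steps gives (\ref{eq:dominate}), with $2\epsilon\le1$. This bounds $\norm{w^t}_\infty$.

\emph{Stability.} If $x_i>0$, then $1/\phi_i^*=\av{e^{-x_i(\max y-y)}}$. When $x_i^t>1$, (\ref{eq:dominate}) therefore shows that $\phi_i^*$ has grown by at most a factor $e^{O(\sqrt\ell)}$ since time $r$. The case $x_i^t<-1$ is symmetric, and the remaining rows have $\phi_i^*\le e^Y$. Hence
\[ \Phi_t\le e^{O(\sqrt\ell)}\min_{r\le t}\Phi_r. \]
We know that $\Phi_0\le n^{\gamma+o(1)}$. Also, (\ref{eq:Y}) at the earlier steps gives $\sum_{r<t}h_r\Gamma_r=O(\sqrt\ell)$. For $t\ge1$, (\ref{eq:Gamma}) then gives $\min_{r<t}\Phi_r\le3+C\ell/s_t$. These two bounds and (\ref{eq:admissible}) prove the estimate on $h_t\Phi_t$. On the stated domains, $\Lambda''=O(\ell)$ and $G'\le e^{O(\sqrt\ell)}\Phi_t$. So both maps have slopes in $[0,1]$.

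\emph{Graph noise.} To obtain (\ref{eq:reduced}) from (\ref{eq:update}), it suffices to bound $\norm{Rx}_\infty$ and $\norm{Ry}_\infty$ by $\sqrt\nu$. Let $\hat w^0$ be the typical pair near $w^0$, and define
\[ \hat x^+=\hat x-h\Lambda'(\hat x)+h\theta\Pi y,\qquad \hat y^+=\hat y-hG(\hat y)+h\av x+h\theta\Pi x. \]
Here $\Lambda$, $G$, $x$ and $y$ come from the true trajectory. We add $\norm{w^r-\hat w^r}_\infty\le\nu^{2/3}$ to the induction hypothesis.

On each block, $\hat x^r$ is then a nondecreasing function of $\hat x^0$, bounded by $O(\sqrt\ell)$. So it is a combination of the indicators in (T3), with coefficients of total magnitude $O(\sqrt\ell)$. Thus $\norm{R\hat x^r}_\infty=O(\nu\sqrt\ell)$, and likewise for $\hat y^r$. By contraction, each earlier step satisfies
\[ |x^+-\hat x^+|\le|x-\hat x|+h|R(y-\hat y)|+O(h\nu\sqrt\ell), \]
and the same holds with $x$ and $y$ exchanged.

Take $N=10/\rho$. Since $\norm R\le\nu$ and $\norm R_{\infty\to\infty}\le3$, Riesz--Thorin interpolation gives $\norm R_{N\to N}\le3\nu^{2/N}=o(\ell^{-2})$. Iterating in the $N$-norm bounds both errors at time $t$ by $\nu\ell^3$. Their maximum norms are at most $n^{1/N}\nu\ell^3\le\nu^{2/3}$. This closes the induction and gives $\norm{Rx^t}_\infty+\norm{Ry^t}_\infty=O(\nu^{2/3})$.
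\end{proof}

Under the hypotheses of the lemma, (\ref{eq:dominate}) gives $|x_i|\le|x_i^0|+1$ and $|y_j|\le|y_j^0|+C$. Hence
\begin{equation}\label{eq:subg}
\av{e^{cx^2}}+\av{e^{cy^2}}\le C.
\end{equation}
Call a time $t$ \emph{quiet} if $s_t\le\ell^2$ and $\Sigma_t\le\zeta$. All earlier times are then quiet too. At quiet times, (\ref{eq:dominate}) and Lemma~\ref{lem:start}(c) give
\begin{equation}\label{eq:matched}
D_t:=\max_{\text{pairs of blocks}}\bigl(\norm{x-x\circ\pi}+\norm{y-y\circ\pi'}\bigr)=O(\zeta).
\end{equation}
Since $m_t\le CD_t$ always holds, the terms of (\ref{eq:reduced}) involving $\Pi$ are $O(h\zeta)$ at quiet times.

The next two lemmas are proved in Appendix~\ref{app:contraction}. The first says that the nonlinearity shrinks the initial noise. Write $v=\norm x^2$ and $W=\av{x^2(e^{2Y|x|}-1)}$.

\begin{lemma}\label{lem:decay}
The following hold at quiet times, with all sums restricted to quiet times.
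\begin{enumerate}
\item[(a)] For $0<s_t\le2$, we have $Y_t\le C\log(2+1/s_t)$. The sum of $h_t\norm{Q^t}$ is $O(1)$ over $s_t\le1$, and is $o(1)$ over $s_t\le\ell^{-2}$. Here $Q^t$ is the softmax matrix at time $t$.
\item[(b)] We have $\norm y^2=v+O(\zeta)$. For $s=s_t\ge1$,
\[ v=\Theta(1/s),\qquad Y^2=O(1/s),\qquad W=O(s^{-5/4}),\qquad \sum_{r<t,\ s_r\ge1}h_rv_r=\tfrac12\log s+O(1). \]
\end{enumerate}
\end{lemma}

The second lemma says that a community direction grows as fast as any other perturbation, up to a constant. Let $\cJ_{r,t}$ be the Jacobian of $w^r\mapsto w^t$, and put $A_t=e^{\theta s_t}/\sqrt{1+s_t}$. A \emph{contrast} is a vector $U=(\chi,\chi)$ with $\chi=\one_{V_k}-\one_{V_{k'}}$ and $k\ne k'$.

\begin{lemma}\label{lem:jacobian}
If $t$ is quiet, then $\norm{\cJ_{r,t}}\le CA_t/A_r$ for all $r\le t$. If also $s_t\ge1$, then $\av{U,\cJ_{0,t}U}\ge cA_t$ for every contrast $U$.
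\end{lemma}

\subsection{Convergence Analysis}

Let $t_*$ be the first time with $A_t\ge\zeta^2\sqrt n$. Then
\[ s_{t_*}=(1+o(1))\frac{\ell}{2\theta},\qquad \sum_{t<t_*}h_tA_t=O(\zeta^2\sqrt n). \]
We first show that all pairs of communities differ on the scale $\zeta^2$ at this time. The upper bound uses the Gaussian rotation argument of Maurey and Pisier \citep{pisier}.

\begin{lemma}\label{lem:seed}
Let the rates be admissible. For every $\beta>0$ there is $C_\beta$ such that, with probability at least $1-\beta-o(1)$, the start is good, $\Sigma_{t_*}\le C_\beta\zeta^2$, and $|\av{U,w^{t_*}}|\ge\zeta^2/C_\beta$ for all contrasts $U$.
\end{lemma}

\begin{proof}
Let $w'$ be an independent copy of $w^0$, and consider the circle of starts $w(\varphi)=w^0\cos\varphi+w'\sin\varphi$. With probability at least $1-2ne^{-M^2/2\sigma^2}=1-o(1)$, all of them satisfy (T1). Applying Lemma~\ref{lem:start} at $n$ equally spaced angles shows that, with high probability, all of them are good.

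Let $F$ range over the $2K$ block values of $\Pi x^t$ and $\Pi y^t$, viewed as functions of the start. Define
\[ B_t=\sum_F\int_0^{2\pi}\Bigl|\frac{d}{d\varphi}F(w(\varphi))\Bigr|\,\one\{w(\varphi)\text{ is good and $t$ is quiet for it}\}\,d\varphi. \]
At each angle, $dw/d\varphi$ is an independent copy of $w(\varphi)$. Lemma~\ref{lem:jacobian} therefore gives $\E B_t\le CA_t/\sqrt n$. By Markov's inequality, $\sum_{t<t_*}h_tB_t\le C_\beta\zeta^2$ with probability at least $1-\beta/2$.

Assume both events. Since $f$ is even, each $F$ is odd, so it changes sign over half the circle. If $t<t_*$ is quiet for the whole circle, it follows that $m_t\le B_t$ on the whole circle. By induction, $\Sigma_t\le C_\beta\zeta^2\le\zeta$ on the whole circle for all $t\le t_*$.

For the lower bound, fix a contrast $U$. Let $\mathcal E$ be the set of typical pairs for which $\Sigma_{t_*}\le\zeta/2$. The preceding argument shows that $w^0\in\mathcal E$ with high probability. If $w\in\mathcal E$, all starts $w+\xi U$ with $|\xi|\le2\ell/\sqrt n$ are good. While $t$ is quiet for this segment, Lemma~\ref{lem:jacobian} gives
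\[ m_t(w+\xi U)\le m_t(w)+C|\xi|A_t. \]
By induction, $\Sigma_{t_*}\le\zeta/2+O(\ell\zeta^2)\le\zeta$ on the segment. So the derivative of $\av{U,w^{t_*}}$ in $\xi$ is at least $c\zeta^2\sqrt n$ there.

Decompose $w^0=w^\perp+\xi U$ orthogonally. The coefficient $\xi$ is Gaussian with variance $\Theta(1/n)$ and is independent of $w^\perp$. With high probability, $|\xi|\le\ell/\sqrt n$. Given $w^\perp$, consider the values of $\xi$ in this range for which $w^0\in\mathcal E$ and $|\av{U,w^{t_*}}|<\zeta^2/C_\beta$. By the derivative bound, they form a set of diameter $O(1/(C_\beta\sqrt n))$, which has probability $O(1/C_\beta)$. A union bound over the contrasts completes the proof.
\end{proof}

\begin{theorem}[Recovery below the threshold]\label{thm:recovery}
Fix $\sigma,\kappa,\beta>0$. Run Algorithm~\ref{alg} with admissible rates, and let $\Delta\to\infty$ with $\Delta\le(\log n)^{1/4}$. There is $c_\beta>0$ such that the following hold with probability at least $1-\beta-o(1)$. The objective stays $O(\log n)$, the algorithm stops with
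\[ \sum_{t<t_f}\eta_t=(1+o(1))\frac{n\log n}{2c_0\theta}, \]
and its output satisfies
\[ \norm{x-\mu}\le\frac{2\norm x}{\Delta},\qquad |\mu_k-\mu_{k'}|\ge c_\beta\norm w\quad\text{for all }k\ne k'. \]
Sorting the entries of $x$ and cutting the list into $K$ equal parts misclassifies $O(n/\Delta^2)$ vertices.
\end{theorem}

\paragraph{Remark.}
The two inequalities are the analogues of Theorems 3.8 and 3.10 of \citet{hb24}. The constant rate $n^{1-\gamma-\kappa}$ gives $t_f=O(n^{\gamma+\kappa}\log n)$, so Theorem~\ref{thm:iterations} is tight for every $\sigma$. Taking equality in (\ref{eq:admissible}) gives a warm-up schedule. Its partial sums grow by a factor of at least $1+\zeta^2$ per step until they reach $n$, and by $\zeta^2n$ per step afterwards. Hence it has $t_f=O(\zeta^{-2}\log n)=n^{o(1)}$.

\begin{proof}
Assume the event of Lemma~\ref{lem:seed}, and let constants depend on $\beta$. Put $v_*=v_{t_*}=\Theta(1/\ell)$. Up to time $t_*$, we have $\norm w^2=2v+O(\zeta)$, and (\ref{eq:dominate}) shows that $\norm x$ is nonincreasing up to $O(\zeta)$. Centering changes norms by only $O(\nu)$. So the algorithm has not stopped, and the smallest norm so far is $(1+o(1))\sqrt{2v_*}$.

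Let $\psi_t=\zeta^2\prod_{t_*\le r<t}(1+h_r\theta)$. We follow the iterates until $\psi_t$ first reaches $\ell^{-1/5}$. During this period, $s_t$ increases by $O(\ell^{3/4})$. By (\ref{eq:dominate}), $D_{t_*}=O(\zeta^2)$. Equation (\ref{eq:reduced}) and the identity $\Pi y-(\Pi y)\circ\pi=\Pi(y-y\circ\pi')$, with its analogue for $x$, give
\[ D^+\le(1+h\theta)D+O(h\sqrt\nu). \]
By induction, $D_t$, $m_t$ and $\Sigma_t$ are $O(\psi_t)=o(1)$, so Lemma~\ref{lem:contract} applies throughout. In particular, $\cL=O(\ell)$.

Put $b_t=\ell^{-1/2}+\psi_t$. By (\ref{eq:dominate}) and Lemma~\ref{lem:decay}, both $\norm x$ and $Y$ are $O(b_t)$. H\"older's inequality and (\ref{eq:subg}) give $\av{x^2e^{|x|}}\le C\norm x^{1.8}$. So $\Lambda'$ has slope $O(b_t^{1.8})$, and so does $G$ on $[\min y,\max y]$. The nonlinear terms $\Lambda'(x)$ and $G(y)-\av x$ in (\ref{eq:reduced}) therefore have norm $O(b_t^{2.8})$. Comparing matched vertices shows that their images under $\Pi$ have norm $O(b_t^{1.8}D_t)$. Over this period,
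\[ \sum h_tb_t^{1.8}=O(\ell^{-0.15}),\qquad \sum h_tb_t^{2.8}=O(\ell^{-0.56}). \]
Summing (\ref{eq:reduced}) now gives, in norm,
\begin{align*}
(I-\Pi)z^t&=z^{t_*}+o(\ell^{-1/2})\qquad\text{for }z\in\{x,y\},\\
\Pi(x^t+y^t)&=\psi_t\zeta^{-2}\,\Pi(x^{t_*}+y^{t_*})+o(\psi_t),\\
\Pi(x^t-y^t)&=O(\zeta^2)+o(\psi_t).
\end{align*}
Hence $\norm{w^t}^2=(2+o(1))v_*+\norm{\Pi x^t}^2+\norm{\Pi y^t}^2$. By Lemma~\ref{lem:seed}, the last two terms sum to $\Theta(\psi_t^2)$. Since $\ell^{-1/5}\gg\Delta\sqrt{v_*}$, the algorithm stops during this period, which gives the formula for $\sum\eta_t$.

At the stopping time, $\psi_t\gg\ell^{-1/2}$ and $\norm{\Pi x}\ge(1-o(1))\Delta\sqrt{v_*}$. On the other hand, $\norm{x-\mu}\le\norm{(I-\Pi)x}=(1+o(1))\sqrt{v_*}$. This proves the first inequality. The last two displayed estimates and Lemma~\ref{lem:seed} give $|\mu_k-\mu_{k'}|=\Omega(\psi_t)=\Omega(\norm w)$.

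By Markov's inequality, all but $O(n/\Delta^2)$ vertices lie within a third of the smallest gap from their block mean. These vertices appear block by block in the sorted list, so the equal cuts make $O(n/\Delta^2)$ errors.
\end{proof}

\section{Conclusion}

One-dimensional DeepWalk recovers communities without a small initialization. From a Gaussian start of variance $\sigma^2$, stable training at a constant rate costs $n^{\sigma^4/(1+\sigma^4)+o(1)}$ iterations, and warm-up removes this polynomial cost. We leave open whether training can recover from the initial instability when $\sigma>1$ and $\eta\ll\sqrt n$, and how the exponent depends on the embedding dimension.

\appendix

\section{Proofs From Section~\ref{sec:setup}}\label{app:setup}

\subsection{Proof of Lemma~\ref{lem:graph}}

Let $\epsilon=\sqrt{\ell/n^\rho}=o(\nu)$. Lemma 3.1 of \citet{hb24} gives $\norm{\mathbf C-\overline{\mathbf C}}=O(\epsilon)\norm{\overline{\mathbf C}}$ with high probability, where $\overline{\mathbf C}=\frac{c_0}n(J/n+\theta\Pi)$ in our notation. This bounds $\norm R$.

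By Chernoff's inequality, with high probability every vertex has $1+O(\epsilon)$ times its expected number of neighbors in every block. This bounds $\delta_i=nd_i/2|E|$. The matrix $S$ is $\operatorname{diag}(\delta)$ times a convex combination of $P,\dots,P^T$. The entries of these powers are at most $1/\min_id_i=O(n^{-\rho})$.

The same event gives $\norm{(P-J/n-\lambda\Pi)z}_\infty=O(\epsilon)\norm z_\infty$ for $z$ constant on blocks. The matrix $J/n+\lambda\Pi$ preserves such vectors, and $P$ does not increase the maximum norm. So the estimate extends to the first $T$ powers, which bounds $R\one_{V_k}$. \qed

\subsection{Proof of Lemma~\ref{lem:start}}

A union bound gives (T1). Bernstein's inequality gives (T2), with half the allowed error, for intervals whose endpoints are $n$-quantiles of $Z$. Monotonicity extends it to all intervals.

In (T3), each coordinate has mean at most $\nu$ in magnitude, and $\sum_jR_{ij}^2=O(n^{-\rho})$. Hoeffding's inequality bounds the deviation by $\nu/2$ at all the quantiles. By (T2), only $O(\ell^2)$ coordinates lie between consecutive quantiles, and they contribute $o(\nu)$. These applications of Bernstein's and Hoeffding's inequalities fail with probability $n^{-\omega(1)}$.

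For a typical vector, (T2) shows that each block's empirical distribution function is within $O(\ell/\sqrt n)$ of that of $Z$. Together with (T1), this determines the first two moments up to $n^{-1/2+o(1)}$. It also shows that matching two blocks by rank gives $\norm{z-z\circ\pi}^2\le2M\norm{z-z\circ\pi}_1\le n^{-1/2+o(1)}$.

For increasing $F\ge0$, integrating the tail bounds in (T2) gives
\[ \av{F(|z|)}\le C\,\E F(|Z|)+C\ell^2F(M)/n. \]
The exponential bounds in (a) follow, using $uM-\ell\le\sigma^2u^2/2+u$. Part (b) is (T2) applied to $[u+\frac14,u+\frac34]$, whose expected count is polynomially large. Moving each coordinate by at most $3\nu$ preserves all the stated bounds. \qed

\section{Proofs From Section~\ref{sec:contraction}}\label{app:contraction}

\subsection{Proof of Lemma~\ref{lem:decay}}

(a) By (\ref{eq:subg}), $\Lambda$ and $\Lambda''$ are bounded on $[-3,3]$. So while $s\le2$, the coordinates with $|x_i^0|\in[1,2]$ keep their signs and satisfy $c\le|x_i|\le3$. One extreme entry of $y$ has magnitude at least $Y/2$. Using the coordinates of that sign in (\ref{eq:Gamma}) gives $\Gamma\ge ce^{cY}$ when $Y\ge1$.

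In that case (\ref{eq:Y}) gives $Y^+\le Y-h\Gamma/2$, so $e^{-cY}$ increases by $\Omega(h)$. If $Y_t>2$, then $Y_r\ge1$ at all earlier times by (\ref{eq:dominate}). Hence $e^{-cY_t}=\Omega(s_t)$, which proves the bound on $Y_t$.

Consider consecutive steps of total length $\sum h=O(s)$, with $s\le1$, on which $Y\le Y_*$ for some $Y_*\ge1$. By (\ref{eq:Y}), $\sum h\Gamma=O(Y_*)$. Cauchy--Schwarz and (\ref{eq:Gamma}) give $\sum h\norm Q=O(\sqrt s\,Y_*)$. For the steps with $s_t\le\ell^{-2}$, take $Y_*=O(\sqrt\ell)$ to obtain $O(\ell^{-1/2})$. For each later dyadic interval $(s,2s]$, take $Y_*=C\log(2+1/s)$. These contributions have a bounded sum.

(b) The invariance of $f$ under $(x,y)\mapsto(cx,y/c)$ gives $\av{x,\nabla_xf}=\av{y,\nabla_yf}$. As in \citet{du}, one step therefore changes $\norm x^2-\norm y^2$ by $h^2(\norm{\nabla_xf}^2-\norm{\nabla_yf}^2)$. This is $O(h^2\ell\Phi)$, because $\norm{G(y)}^2\le\norm{G(y)}_\infty\norm{G(y)}_1$. By Lemma~\ref{lem:contract}, the total change is $O(\zeta)$. The initial difference is $O(\nu)$, so $\norm y^2=v+O(\zeta)$.

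Now let $s\ge1$. By (a) and (\ref{eq:dominate}), $Y\le C$. Cauchy--Schwarz and (\ref{eq:subg}) give $W\le C\sqrt v$. From (\ref{eq:tilt}) and (\ref{eq:reduced}),
\begin{equation}\label{eq:v}
v^+=v-2hv\bigl(v+O(W)\bigr)+O(h\zeta).
\end{equation}
At the first time with $s\ge1$, we have $v\ge c$. By induction, $v^{-1/2}$ increases by at most $Ch$ per step, so $v\ge c\ell^{-4}$. Also $Y\ge\norm y$. Thus the errors $O(h\zeta)$ in (\ref{eq:Y}) and (\ref{eq:v}) contribute a total of $o(1)$ to $\log Y$ and $\log v$.

Let $\tau=\sum_{r<t,\,s_r\ge1}h_rv_r$. The coordinates followed in (a) satisfy $|x_i^+|\ge(1-Chv)|x_i|-O(h\zeta)$, by (\ref{eq:tilt}). Together with $v\ge c\ell^{-4}$, this gives $v\ge ce^{-C\tau}$. By (\ref{eq:subg}), we can therefore choose $\omega=C'\sqrt{1+\tau}$ so that
\[ \av{x^2(1+|x|)e^{2Y|x|}\one_{\{|x|>\omega\}}}\le v/2. \]
Splitting the averages at $\omega$, and using $1-e^{-u}\ge u/(1+u)$ in (\ref{eq:Gamma}), we obtain
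\[ W\le4\omega Ye^{2\omega Y}v,\qquad \Gamma\ge(1-\nu)Y\max\Bigl\{\frac{v}{2(1+\omega Y)},\ v-W\Bigr\}. \]
By the first term of the maximum, $\log Y$ decreases by at least $chv/\sqrt{1+\tau}$ per step, apart from the errors above. Hence $Y\le Ce^{-c\sqrt\tau}$. It follows that $W\le Cv\sqrt{1+\tau}\,e^{-c\sqrt\tau}$, and so $\sum hW=O(1)$.

Equation (\ref{eq:v}) now gives $v=\Theta(e^{-2\tau})$, and the second term of the maximum gives $Y=O(e^{-\tau})$. Each step increases $e^{2\tau}$ by $\Theta(hve^{2\tau})=\Theta(h)$. Thus $e^{2\tau}=\Theta(s)$, which proves the estimates on $v$, $Y$ and $\tau$. Finally, $W=O(s^{-3/2}\sqrt{\log 2s})=O(s^{-5/4})$. \qed

\subsection{Proof of Lemma~\ref{lem:jacobian}}

The Jacobian is a product of matrices $I-hH$, where $H$ is the Hessian of $f$. Let $\E_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ refer to the distribution in row $i$ of $Q$. For $z=(a,b)$, differentiating twice gives
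\[ \av{z,Hz}=2\av{a,\delta Qb-Sb}+\frac1n\sum_i\delta_i\operatorname{Var}_i(a_iy+x_ib). \]
Write $H=H_\times+H_+$ for these two terms. Then $\norm{H_\times}\le4\norm Q$, while $H_+$ is positive semidefinite with norm $O(\ell\Phi)$. Both norms are $o(1/h)$ by Lemma~\ref{lem:contract}. In particular, $\norm{I-hH}\le\exp(h\lambda_{\max}(-H))$.

\paragraph{Upper bound.}
The steps with $s<1$ contribute a bounded factor, by Lemma~\ref{lem:decay}(a). By Lemma~\ref{lem:decay}(b), it suffices to show that
\begin{equation}\label{eq:top}
\lambda_{\max}(-H)\le\theta-v+O(s^{-5/4})\qquad\text{for }s\ge1.
\end{equation}
Write $-H=\theta B-H_1$, where $B(a,b)=(\Pi b,\Pi a)$. The Frobenius norm bound and (\ref{eq:tilt}) give
\[ \norm{Q-J/n}\le\norm{e^{Y|x|}-1}\le Y\sqrt{v+W}=O(1/s). \]
Also $\norm{H_+}=O(Y^2+v+W)$. Hence $\norm{H_1}=O(1/s)$.

Let $\chi=\Pi\chi$ have norm $1$, so that $\norm\chi_\infty\le\sqrt K$ and $\av{y,\chi}=O(\zeta)$. The expansion $\phi_i(y_j)=1+x_iy_j+O(x_i^2Y^2e^{Y|x_i|})$ gives $\av{\chi,\delta Q\chi}=O(s^{-2})$. Moreover,
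\[ \operatorname{Var}_i(\chi_iy+x_i\chi)\ge e^{-Y|x_i|}\bigl(\chi_i^2\norm y^2+x_i^2\bigr)-O(\zeta|x_i|). \]
The average of the right side is at least $2v-O(s^{-5/4})$. So the Rayleigh quotient of $-H$ obeys the bound in (\ref{eq:top}) on the space of vectors $(\chi,\chi)$.

The operator $B$ is the identity on this space and is negative semidefinite on its orthogonal complement. If a unit vector $z$ has a component of norm $u$ in the complement, then
\[ -\av{z,Hz}\le\theta-v+O(s^{-5/4})-\theta u^2+O(u/s). \]
The last two terms sum to at most $O(s^{-2})$, which proves (\ref{eq:top}).

\paragraph{Lower bound: the first steps.}
Let $r_0$ be the first time with $s_{r_0}>\ell^{-2}$, and put $d=\cJ_{0,r}U-U$. Then $d^+=d-hH_+(d+U)-hH_\times\cJ_{0,r}U$. Since $0\preceq hH_+\preceq I$,
\[ \norm{d-hH_+(d+U)}^2\le\norm d^2+h\av{U,H_+U}\le\norm d^2+Ch\ell. \]
Using the upper bound just proved and Lemma~\ref{lem:decay}(a), we get
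\begin{equation}\label{eq:firststeps}
\norm{\cJ_{0,r_0}U-U}\le C\sqrt{\ell s_{r_0}}+C\sum_{r<r_0}h_r\norm{Q^r}=o(1).
\end{equation}

\paragraph{Lower bound: a symmetric comparison.}
The coordinates of $Hz$ are
\begin{align*}
(Hz)^x_i&=-(Sb)_i+\delta_i\bigl[\Lambda''(x_i)a_i+\E_ib+x_i\operatorname{Cov}_i(y,b)\bigr],\\
(Hz)^y_j&=-(Sa)_j+G'(y_j)b_j+\frac1n\sum_i\delta_i\phi_i(y_j)\bigl[a_i(1+x_iy_j-x_i\Lambda'(x_i))-x_i^2\E_ib\bigr].
\end{align*}
Take the involutions for the blocks $V_k,V_{k'}$ of $U$, and put $\tilde x=(x+x\circ\pi)/2$ and $\tilde y=(y+y\circ\pi')/2$. A tilde on any other quantity means that it is evaluated at $(\tilde x,\tilde y)$, with $\delta=\one$ and $S=J/n+\theta\Pi$.

From time $r_0$ on, $Y=O(\log\ell)$. So $\phi_i(y_j)$ and $\tilde\phi_i(\tilde y_j)$ are at most $\Xi=e^{O(\sqrt\ell\log\ell)}$, and they differ by at most
\[ \Xi\bigl(|x_i-\tilde x_i|+|y_j-\tilde y_j|+\norm{y-\tilde y}\bigr). \]
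Apart from the terms in $S$, the formulas for $Hz$ consist of averages of products of boundedly many of these weights and of coordinates of $\delta,x,y,z$. By (\ref{eq:matched}) and Lemma~\ref{lem:graph}, after enlarging the constant in $\Xi$,
\begin{equation}\label{eq:compare}
\norm{(H-\tilde H)z}\le\Xi\zeta\norm z_\infty.
\end{equation}

Define $z^{r_0}=U$ and $z^+=(I-h\tilde H)z$. If $a\circ\pi=-a$ and $b\circ\pi'=-b$, then the terms $\E_ib$ and $\operatorname{Cov}_i(y,b)$, and the sum over $i$, all vanish in the formulas for $\tilde Hz$. So this antisymmetry is preserved. On $V_k$ the recursion becomes
\[ a_i^+=(1-h\alpha_i)a_i+h\theta\av b_k,\qquad b_j^+=(1-h\alpha'_j)b_j+h\theta\av a_k, \]
where $\alpha_i=\tilde\Lambda''(\tilde x_i)$, $\alpha'_j=\tilde G'(\tilde y_j)$, and $\av\cdot_k$ is the average over $V_k$. These entries stay positive and are at most $e^{\theta s}$. Telescoping and (\ref{eq:compare}) give
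\begin{equation}\label{eq:duhamel}
\norm{\cJ_{r_0,t}U-z^t}\le\sum_{r_0\le r<t}Ch_r\frac{A_t}{A_{r+1}}\,\Xi\zeta e^{\theta s_r}=O(\ell^3\Xi\zeta A_t)=o(A_t).
\end{equation}

\paragraph{Lower bound: growth.}
Let $\bar a$ and $\bar b$ be the geometric means of $a$ and $b$ on $V_k$. We have $a_i^+\ge a_i(1-h\alpha_i)(1+h\theta\bar b/a_i)$. By Jensen's inequality, the geometric mean of the last factor is at least $1+h\theta\bar b/\bar a$. The same holds with $a$ and $b$ exchanged, and
\[ (1+h\theta\bar b/\bar a)(1+h\theta\bar a/\bar b)\ge(1+h\theta)^2. \]
Take logarithms and sum. The second-order terms total $o(1)$, since $h=O(\zeta^2)$ and $\alpha_i,\alpha'_j\le\Xi$. At time $t$ we obtain
\[ \log\sqrt{\bar a\bar b}\ge\theta s_t-\frac12\sum_{r_0\le r<t}h_r\av{\alpha+\alpha'}_k-o(1). \]

Symmetrization increases neither $Y$ nor the average of a convex function. For $s<1$, we therefore have $\alpha_i\le C\log^2(2+1/s)$ and $\av{\alpha'}_k\le K\av{\alpha'}=K\norm{\tilde x}^2\le C$. These steps contribute $O(1)$ to the sum. For $s\ge1$, (\ref{eq:tilt}) gives
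\[ \alpha'_j\le v+W,\qquad \av\alpha_k\le\norm y^2\bigl(1+K\av{e^{Y|x|}-1}\bigr)\le v+O(s^{-2}). \]
By Lemma~\ref{lem:decay}(b), $\sqrt{\bar a\bar b}\ge cA_t$. Hence $\av{U,z^t}=\frac2K\av{a+b}_k\ge cA_t$. Combining this with (\ref{eq:firststeps}), (\ref{eq:duhamel}) and $\norm{\cJ_{r_0,t}}\le CA_t$ completes the proof. \qed

\end{document}
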